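# The Worst-Case Cost of Stock Reduction in the Two-Criterial Dynamic Lot Size Problem

Claude

*Autonomous unpublished manuscript*

The dynamic lot size model with time-constant costs is considered under two criteria, total cost and total stock. Its efficient values are known to be obtainable from weighted sums of the criteria. This paper determines how expensive efficient solutions can be in comparison with a cheapest solution. For every number $T$ of periods the worst cost ratio is found exactly, both for a given weight and for a prescribed reduction of the stock. Halving the stock, for instance, can force the cost up by the factor $0.627\ldots\cdot\ln T+O(1)$, and never by more. If the horizon is arbitrary but the demands differ by a factor of at most $\rho$, the first ratio is determined asymptotically for large $\rho$, and the second up to an additive term of 4.

## 1. The problem

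Lot size models balance set-up costs against holding costs, and in the static model this balance is not delicate. Suppose that the demand rate is constant, time is continuous and the horizon is infinite. A planner who overstates the holding cost by a factor $\lambda$, or who scales the stock by a factor $\sigma$, then multiplies the minimal cost by

$$\tfrac12\big(\sqrt\lambda+1/\sqrt\lambda\big)\qquad\text{or}\qquad \tfrac12(\sigma+1/\sigma), \tag{1}$$

respectively (compare [2]).

Richter [7] studied the deliberate reduction of stock in the dynamic model of Wagner and Whitin [11]. He added the total stock as a second criterion and showed that every efficient pair of values arises from a one-criterial model with raised holding cost. He also showed that raising the holding cost never increases the stock and never decreases the number of set-ups. These statements do not say how expensive the efficient solutions are. The present paper gives the best possible guarantees of this kind, that is, the dynamic counterparts of (1).

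Later work determines the ranges of the data in which a solution remains optimal [4], [8], the structure of the parametric solutions [5], and the complexity of related two-criterial models [9]. Outside those ranges I know of no earlier bound for arbitrary demand beyond the obvious factor $\max\{\lambda,1/\lambda\}$. The closest result is that of van den Heuvel and Wagelmans [3]: the holding cost of a lot in an optimal solution is at most the set-up cost times a factor logarithmic in the length of the lot. It concerns one optimal solution, whereas here solutions for different cost inputs are compared.

The periods are numbered $0,\dots,T-1$. The demands are $d_t\ge0$, the set-up cost is $c>0$ and the unit holding cost is $h>0$. Initial periods without demand can be deleted, so $d_0>0$ is assumed. The model is

$$y_t=y_{t-1}+x_t-d_t,\qquad x_t,y_t\ge0,\qquad y_{-1}=y_{T-1}=0,$$

$$F_1=c\sum_t\operatorname{sign}x_t+h\sum_t y_t\to\min,\qquad F_2=\sum_t y_t\to\min .$$

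Minimizing $aF_1+(1-a)F_2$ for $0<a\le1$ amounts to replacing $h$ by $\lambda h$, where $\lambda=1+(1-a)/(ah)$. For $a<1$ the solutions obtained are efficient. Values $\lambda<1$, which describe an understated holding cost, will also be admitted.

Let $F_1^*$ be the minimal cost and $F_2^*$ the least stock of a solution with this cost. Two worst-case ratios are introduced, with suprema taken over all $c$, $h$ and all demands on $T$ periods.

(i) For $\lambda>0$, $R_T(\lambda)$ is the supremum of $F_1/F_1^*$ over the solutions that are optimal for the cost inputs $(c,\lambda h)$.

(ii) For $0<\sigma<1$, $B_T(\sigma)$ is the supremum of $\min\{F_1: F_2\le\sigma F_2^*\}/F_1^*$.

The minimum in (ii) extends over all feasible solutions, so a lower bound on $B_T$ applies to every method of solution. The corresponding suprema over all horizons and all demands with $\max d_t\le\rho\min d_t$ are denoted by $R^\rho(\lambda)$ and $B^\rho(\sigma)$.

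Section 2 gives $R_T(\lambda)$ exactly. For fixed $\lambda\ge1$ it tends to the obvious bound $\lambda$ as $T$ grows. More generally, let $\Lambda=\ln(T/\sqrt\lambda)$ tend to infinity. Then $R_T(\lambda)\sim\lambda$ if $\lambda/\Lambda\to0$, and $R_T(\lambda)\sim\frac12\sqrt{\lambda\Lambda}$ if $\lambda/\Lambda\to\infty$. The same holds for $R^\rho$ with $\Lambda=\frac12\ln\rho$.

Section 3 gives $B_T(\sigma)$ exactly. If $\omega>0$ is defined by $(1-e^{-\omega})/\omega=1-\sigma$, then $B_T(\sigma)=(\ln T)/\omega+O(1)$ for fixed $\sigma$. For all $\rho$ and $\sigma$, the value $B^\rho(\sigma)$ exceeds $\lceil(2+\frac12\ln\rho)/\omega\rceil$ by a number between 0 and 4.

Example: Let $T=12$, $c=19$, $h=1$, $d_0=1$, $d_1=10$, $d_{11}=1$, and let the other demands be zero. The cheapest solution has one lot and costs 40. For equal weights $a=1/2$, that is $\lambda=2$, the only optimal solution produces in periods 0, 1 and 11 and costs 57. The increase is 42.5%, while (1) gives about 6%.

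## 2. The cost of the solutions for a given weight

A *plan* is a set $P$ of periods with $0\in P$. Let $P(t)$ be its last element not exceeding $t$. The *lot* of $x\in P$ is the interval of periods $t$ with $P(t)=x$, and

$$S(P)=\sum_t d_t\,(t-P(t)).$$

A feasible solution with production periods $P$ has stock at least $S(P)$. Producing the demand of each lot in its first period attains this stock with at most $|P|$ set-ups. It therefore suffices to consider plans, with $F_1=c|P|+hS(P)$ and $F_2=S(P)$.

In this section the units of money and demand are chosen so that $c=h=1$. A plan is called *$r$-optimal* if it minimizes $r|P|+S(P)$. The plans that are optimal for $(c,\lambda h)$ are the $r$-optimal plans with $r=1/\lambda$.

A *chain* is a sequence $\tau$ of integers $0=t_0<t_1<\dots<t_n\le T-1$, where $n=n(\tau)\ge0$. Its *gaps* are $g_i=t_i-t_{i-1}$. Put

$$G(\tau)=\sum_{i=1}^n\frac{t_i}{g_i},\qquad H(\tau)=\sum_{i=1}^n\frac{g_i}{t_i}.$$

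In both sums the term with $i=1$ equals 1, and $H(\tau)\le n\le G(\tau)$.

Two plans can be compared by means of chains, even if neither contains the other. Let $|P|=m\le k=|Q|$. Call $x\in Q$ *free* if its lot in $Q$ contains no element of $P$. At least $k-m$ elements are free. Within the lot of $p\in P$, the free elements are all elements of $Q$ after $p$, except possibly the last one.

Select exactly $k-m$ free elements, taking in every lot of $P$ an initial segment of its free elements. If $p+t_1<\dots<p+t_n$ are selected in the lot of $p$, let $\tau_p=(0,t_1,\dots,t_n)$. Then

$$\sum_{p\in P}\big(n(\tau_p)+1\big)=k. \tag{2}$$

**Lemma 1:** *(i) If $Q$ is $r$-optimal, then $S(P)-S(Q)\ge r\sum_{p\in P}G(\tau_p)$.*

*(ii) If $P$ is $r$-optimal, then $S(P)-S(Q)\le r\sum_{p\in P}H(\tau_p)$.*

Proof: Let $Z$ be the set of selected elements $x=p+t_i$ with $i\ge2$. In sums over $Z$, the numbers $t_i$ and $g_i$ are those belonging to $x$. The predecessor of such an $x$ in $Q$ is $x-g_i$. Its lot in $Q$ lies within the lot of $p$; let $q_x$ be the demand of this lot of $Q$. The number

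$$e=k-m-|Z|$$

counts the chains with $n\ge1$. Hence it is the sum of all terms with $i=1$, in $\sum G(\tau_p)$ as well as in $\sum H(\tau_p)$.

(i) Deleting $x\in Z$ from $Q$ raises the stock by $q_xg_i$, so $q_xg_i\ge r$. Adding all of $Z$ to $P$ lowers the stock by at least $\sum_Zq_xt_i$. The optimality of $Q$ gives $S(P\cup Z)\ge S(Q)+re$. Consequently

$$S(P)\ge S(P\cup Z)+r\sum_Z t_i/g_i\ge S(Q)+re+r\sum_Z t_i/g_i .$$

(ii) Let $s_x$ be the demand from $x$ to the end of the lot of $p$. Adding $x$ to $P$ lowers the stock by $s_xt_i$, so $s_xt_i\le r$. If all of $Z$ is deleted from $Q$, the quantity $q_x$ is held $g_2+\dots+g_i$ periods longer. Collecting the terms for each gap shows that the stock rises by at most $\sum_Zs_xg_i$. The optimality of $P$ now gives

$$S(P)\le S(Q\setminus Z)+re\le S(Q)+re+r\sum_Z g_i/t_i .\qquad\square$$

**Theorem 1:** *For every $T$, with maxima taken over all chains,*

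$$R_T(\lambda)=\max_\tau\frac{n(\tau)+1}{1+G(\tau)/\lambda}\quad(\lambda\ge1),\qquad R_T(\lambda)=\max_\tau\frac{1+H(\tau)/\lambda}{n(\tau)+1}\quad(\lambda\le1). \tag{3}$$

Proof: For $\lambda=1$ all three quantities equal 1. Let $\lambda\ne1$ and $r=1/\lambda$, and denote the relevant maximum by $R$. The chain with $n=0$ shows that $R\ge1$. Let $X$ be $r$-optimal and $Y$ be 1-optimal. Adding the two optimality inequalities gives $(1-r)(|X|-|Y|)\ge0$.

(i) Let $\lambda>1$. Lemma 1(i) with $P=Y$, $Q=X$ and equation (2) yield

$$F_1(Y)\ge S(X)+\sum_{p\in Y}\big(1+rG(\tau_p)\big)\ge S(X)+|X|/R\ge F_1(X)/R. \tag{4}$$

Conversely, let a chain be given. Put $d_0=1$ and $d_{t_i}=r/g_i$ for $i\ge1$, and let the other demands be zero. A plan with $k$ elements misses at least $n+1-k$ of the intervals $(t_{i-1},t_i]$, and every missed interval contributes at least $r$ to its stock. Hence the plan $\{t_0,\dots,t_n\}$, which has no stock, is $r$-optimal. It costs $n+1$, while $\{0\}$ costs $1+rG(\tau)$.

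(ii) Let $\lambda<1$. Lemma 1(ii) with $P=X$, $Q=Y$ yields

$$F_1(X)\le S(Y)+\sum_{p\in X}\big(1+rH(\tau_p)\big)\le S(Y)+R|Y|\le R\,F_1(Y).$$

Conversely, put $d_0=1$ and place demand in $t_1,\dots,t_n$ so that the total demand from $t_i$ onwards is $r/t_i$. The total demand from any period $x\ge1$ onwards is then at most $r/x$. Adding a set-up to a plan therefore saves at most $r$ units of stock, and $\{0\}$ is $r$-optimal. It costs $1+rH(\tau)$, while $\{t_0,\dots,t_n\}$ costs $n+1$. $\square$

Remark: The lower bounds do not depend on how ties are broken. The $r$-optimal plan becomes unique if the demand is scaled slightly upwards in (i) or downwards in (ii).

Example: For $T=12$ and $\lambda=2$ the maximum is attained by the chain $(0,1,11)$, and $R_{12}(2)=60/41$. The example from Section 1 is thus nearly the worst one.

For $\lambda<1$ and $T\ge2$, formula (3) gives $\frac12(1+1/\lambda)\le R_T(\lambda)<1/\lambda$. Long, rapidly growing chains show that $R_T(\lambda)\to1/\lambda$ as $T\to\infty$. No square root law holds in this direction.

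The case $\lambda\ge1$, which belongs to the two-criterial problem, will now be evaluated. For $\Lambda>0$ define $\Phi=\Phi(\lambda,\Lambda)$ by

$$\frac1\Phi=\min_{u>0}\Big(\frac u\Lambda+\frac{1}{\lambda(1-e^{-u})}\Big). \tag{5}$$

Differentiation shows that the minimum is attained at $\sinh(u/2)=z$, where $z=\frac12\sqrt{\Lambda/\lambda}$. Thus

$$\Phi=\frac{\Lambda}{2\big(\operatorname{arsinh}z+z^2+z\sqrt{1+z^2}\big)} .$$

From $\max\{1,1/u\}\le1/(1-e^{-u})\le1+1/u$ one obtains

$$\max\Big\{\frac1\lambda,\frac2{\sqrt{\lambda\Lambda}}\Big\}\le\frac1\Phi\le\frac1\lambda+\frac2{\sqrt{\lambda\Lambda}} . \tag{6}$$

**Lemma 2:** *Let $u$ attain the minimum in (5), and let $t_0=0$, $t_1=1$, $t_{i+1}=\lceil e^ut_i\rceil$ for $i\ge1$. Then the gaps are nondecreasing, $t_i\le(e^{ui}-1)/(e^u-1)$ and $g_i\le e^{u(i-1)}$. If $n+1\ge\Lambda/u$, the sequence $\tau=(t_0,\dots,t_n)$ satisfies $(n+1)/(1+G(\tau)/\lambda)\ge\Phi$.*

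Proof: The bound on $t_i$ follows by induction from $t_{i+1}\le e^ut_i+1$. The statements on the gaps follow from $g_1=1$ and $g_{i+1}=\lceil(e^u-1)t_i\rceil$. Finally $t_i/g_i\le1/(1-e^{-u})$ for all $i$, so

$$\frac{1+G(\tau)/\lambda}{n+1}\le\frac u\Lambda+\frac1{\lambda(1-e^{-u})}=\frac1\Phi.\qquad\square$$

**Theorem 2:** *Let $\lambda\ge1$ and $\Lambda=\ln(T/\sqrt\lambda)$. If $\Lambda\ge1$, then*

$$\Phi(\lambda,\Lambda)\le R_T(\lambda)\le\Phi(\lambda,\Lambda)+\sqrt\lambda+2 .$$

*Moreover $R_T(\lambda)/\Phi(\lambda,\Lambda)\to1$ as $\Lambda\to\infty$, uniformly in $\lambda\ge1$. If $\Lambda<1$, then $T/5\le R_T(\lambda)\le T$.*

Proof: Let $\Lambda\ge1$ and take $n=\lfloor\Lambda/u\rfloor$ in Lemma 2. Since $e^u-1\ge2\sinh(u/2)\ge1/\sqrt\lambda$, we have $t_n<e^\Lambda\sqrt\lambda=T$. The sequence is therefore a chain, and the lower bound follows.

For an arbitrary chain and $i\ge2$, inserting $u=\ln(t_i/t_{i-1})$ in (5) gives

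$$\frac1\Phi\le\frac{\ln(t_i/t_{i-1})}{\Lambda}+\frac{t_i}{\lambda g_i}. \tag{7}$$

Let $b=\lceil\sqrt\lambda\rceil$. If $n>b$, sum (7) over $i>b$. The logarithms add up to $\ln(t_n/t_b)\le\Lambda$, because $t_b\ge b$. Hence

$$n-b\le\Phi\cdot\big(1+G(\tau)/\lambda\big). \tag{8}$$

This also holds if $n\le b$. The quotient in (3) is therefore at most $\Phi+b+1$, which proves the upper bound.

Since $G(\tau)\ge n$, also $R_T(\lambda)\le\lambda$. By (6), any number $R\le\min\{\lambda,\Phi+13\sqrt\lambda\}$ satisfies

$$\frac R\Phi\le1+\min\Big\{2\sqrt{\lambda/\Lambda},\ \frac{13}{\sqrt\lambda}+\frac{26}{\sqrt\Lambda}\Big\}=1+O(\Lambda^{-1/4}). \tag{9}$$

Here the first term is used for $\lambda\le\sqrt\Lambda$ and the second otherwise. This proves the uniform convergence.

Finally, $R_T(\lambda)\le T$ is clear from (3). If $\Lambda<1$, the chain $(0,1,\dots,T-1)$ has $G(\tau)/\lambda<e^2/2<4$. $\square$

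The extremal demands above vanish in most periods. The next theorem shows that the same behaviour occurs with positive demands, with their spread in place of the horizon.

**Theorem 3:** *Let $\lambda\ge1$ and $\Lambda=\frac12\ln\rho\ge1$. Then $R^\rho(\lambda)\le\Phi(\lambda,\Lambda)+9\sqrt\lambda+4$. Moreover $R^\rho(\lambda)/\Phi(\lambda,\Lambda)\to1$ as $\rho\to\infty$, uniformly in $\lambda\ge1$.*

Proof: (i) *Upper bound.* Let $\lambda>1$ and $\mu\le d_t\le\rho\mu$. It suffices to bound the quotient in (3) for the chains that occur in (4). In such a chain, $g_2,\dots,g_n$ are the lengths of consecutive lots of the $r$-optimal plan $X$.

Splitting one of these lots in the middle does not pay, so $\mu(g_i-1)^2/4\le r$. Merging two neighbouring lots does not pay, so $\rho\mu g_ig_{i+1}\ge r$. With $\gamma=\max\{1,\sqrt{r/(\rho\mu)}\}$ it follows that

$$g_i\le3\gamma\sqrt\rho\quad(2\le i\le n),\qquad g_i+g_{i+1}\ge2\gamma\quad(2\le i<n).$$

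Let $b=2\lceil\frac92\sqrt\lambda\rceil+1$ and suppose that $n>b$. Grouping $g_2,\dots,g_b$ in pairs gives $t_b\ge9\gamma\sqrt\lambda$.

Consider the indices $i>b$. If $t_i>9\gamma\sqrt{\rho\lambda}$, then $t_i/(\lambda g_i)>3/\sqrt\lambda\ge1/\Phi$ by (6), so (7) holds without the logarithm. For the other indices the logarithms add up to at most $\ln\sqrt\rho=\Lambda$. Thus (8) holds again, and $b+1\le9\sqrt\lambda+4$. Since $R^\rho(\lambda)\le\lambda$, estimate (9) applies as well.

(ii) *Lower bound.* Let $\Lambda$ be large, $j=\lceil\Lambda\rceil$ and $\Lambda'=\Lambda-\ln(2j^2)$. Take the sequence $\tau$ of Lemma 2 for $(\lambda,\Lambda')$ with $n=\lceil\Lambda'/u\rceil$. Then $g_n\le e^{\Lambda'}$. Put $g_0=1$ and $r=1/\lambda$.

The horizon has $j^2t_n+g_n$ periods. For $i=1,\dots,n$, the $g_i$ periods beginning with $j^2t_i$ form the $i$-th *peak*, and each of them has demand $r/(j(j-1)g_i^2)$. Every other period has the *base demand* $r/(j^6g_n^2)$. The quotient of two demands is at most $2j^4g_n^2\le\rho$.

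In the plan $\{j^2t_0,\dots,j^2t_n\}$, each peak causes stock at most $r/j^2$, and so does the base demand of each lot. Hence

$$\min_P\big(r|P|+S(P)\big)\le r(n+1)(1+2/j^2).$$

A plan with $k$ elements misses at least $n+1-k$ of the disjoint intervals

$$[\,j^2t_{i-1}+g_{i-1},\ j^2t_i+g_i),\qquad i=1,\dots,n.$$

If it misses the $i$-th one, the demand of the $i$-th peak is held for at least $(j^2-1)g_i$ periods and causes stock at least $r(1+1/j)$. Comparison with the preceding inequality shows that every $r$-optimal plan has $k\ge(1-2/j)(n+1)$ elements, and so costs at least this much.

In the plan $\{0\}$, the peaks cause stock at most $rG(\tau)(j^2+1)/(j^2-j)$. The base demand causes at most $2rt_n^2/(j^2g_n^2)$. This is at most $4rG(\tau)/j^2$, because

$$G(\tau)\ge\sum_i t_ig_i/g_n^2\ge t_n^2/(2g_n^2).$$

Hence $F_1^*\le(1+O(1/j))(1+rG(\tau))$, and Lemma 2 gives $R^\rho(\lambda)\ge(1-O(1/j))\,\Phi(\lambda,\Lambda')$ with absolute constants. By (5), $\Phi(\lambda,\Lambda')\ge(\Lambda'/\Lambda)\Phi(\lambda,\Lambda)$, and $\Lambda'/\Lambda\to1$. $\square$

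## 3. The cost of a prescribed reduction of the stock

In this section $c$ and $h$ are arbitrary again, and $0<\sigma<1$. The upper bounds come from random plans. Two known devices are used for them: systematic sampling [6] (see [1] for rounding methods of this type) and the randomly shifted geometric grid, familiar from power-of-two policies [10].

Write $z^+=\max\{z,0\}$. Let $N_0=1$, and define $N_1,N_2,\dots$ successively by

$$\sum_{j=0}^{t-1}(1+N_j-N_t)^+=\sigma t. \tag{10}$$

As a function of $N_t$, the left side is continuous and decreases strictly until it reaches zero. At $N_t=N_{t-1}$ it equals $\sigma(t-1)+1>\sigma t$. Thus $N_t$ is unique and $N_t>N_{t-1}$.

A random plan $P$ on the periods $0,\dots,L$ is called *$\sigma$-reducing* if $\mathbb E(t-P(t))\le\sigma t$ for all $t$.

**Lemma 3:** *There is a $\sigma$-reducing random plan that always has at most $\lceil N_L\rceil$ elements. Every $\sigma$-reducing random plan satisfies $\mathbb E|P|\ge N_L$.*

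Proof: For any random plan,

$$\mathbb E(t-P(t))=\sum_{j=0}^{t-1}\Pr\big(P\cap(j,t]=\emptyset\big). \tag{11}$$

Let $\theta$ be uniform on $[0,1)$, put $N_{-1}=0$, and include $t$ in $P$ if $(N_{t-1},N_t]$ meets $\theta+\mathbb Z$. Then $0\in P$ and $|P|\le\lceil N_L\rceil$. The probabilities in (11) equal $(1+N_j-N_t)^+$, so the first statement follows from (10).

For an arbitrary $\sigma$-reducing plan let $M_t=\mathbb E|P\cap[0,t]|$. By the union bound, the probabilities in (11) are at least $(1+M_j-M_t)^+$. We have $M_0=N_0$. If $M_j\ge N_j$ for all $j<t$, then $\sum_{j<t}(1+N_j-M_t)^+\le\sigma t$, and hence $M_t\ge N_t$. $\square$

**Theorem 4:** *For every $T$ and $0<\sigma<1$, $B_T(\sigma)=\lceil N_{T-1}\rceil$.*

Proof: The case $T=1$ is trivial. Let $T\ge2$ and $K=\lceil N_{T-1}\rceil\ge2$.

(i) Let $Y$ be a plan with the values $F_1^*$, $F_2^*$, and apply Lemma 3 to each of its lots. The expected stock of the lot falls to at most $\sigma$ times its former value, so some realization does the same. Together these realizations form a plan with at most $K|Y|$ elements and stock at most $\sigma F_2^*$. Its cost is at most $KF_1^*$.

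(ii) Consider the matrix game in which the minimizing player chooses a plan $P$ with $|P|\le K-1$, the maximizing player chooses $t\in\{1,\dots,T-1\}$, and the payoff is $t-P(t)-\sigma t$. Since $K-1<N_{T-1}$, Lemma 3 shows that its value is positive. By the minimax theorem there are $d_1,\dots,d_{T-1}\ge0$ such that

$$S(P)>\sigma S(\{0\})\qquad\text{whenever }|P|\le K-1. \tag{12}$$

Put $d_0=1$. For $c>hS(\{0\})$ the only cheapest plan is $\{0\}$. By (12), every solution with $F_2\le\sigma F_2^*$ costs at least $Kc$. The cost ratio is at least $Kc/(c+hS(\{0\}))$, which tends to $K$ as $c\to\infty$. $\square$

Remark: Large set-up costs account for at most a factor 2 in this lower bound. If $c$ is just above $hS(\{0\})$, the cheapest plan has nearly equal set-up and holding costs, as in the static model, and the ratio is still at least $K/2$.

Example: For $\sigma=1/2$ the numbers $N_0,\dots,N_4$ are $1,\ 3/2,\ 7/4,\ 23/12,\ 37/18$. Twice the minimal cost therefore always suffices to halve the stock if $T\le4$, but not if $T=5$. For the demand $(1,6,2,1,3)$ a single lot has stock 25, and every plan with two set-ups has stock 13.

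The growth of $N_t$ is governed by the function

$$\psi(x)=1-\frac{1-e^{-x}}x=\int_0^1(1-e^{-xs})\,ds,$$

which increases strictly from 0 to 1 on $(0,\infty)$. The number $\omega$ of Section 1 is the solution of $\psi(\omega)=\sigma$. It satisfies

$$\frac\sigma{1-\sigma}=\frac\omega2+\frac\omega2\coth\frac\omega2-1\ge\frac\omega2 . \tag{13}$$

Consider the random grid $\{e^{\omega(\theta+j)}:j\in\mathbb Z\}$. Its last point not exceeding a given $t>0$ is $te^{-\omega s}$, with $s$ uniform on $[0,1)$. The mean distance of this point from $t$ is therefore exactly $\sigma t$.

**Theorem 5:** *For every $T$ and $0<\sigma<1$,*

$$\frac{\ln(1+\omega T/2)}\omega\le B_T(\sigma)\le\frac{1+\ln(1+\omega T)}\omega+3 .$$

Proof: (i) Let $b=\lceil1/\omega\rceil$. Form a random plan from all periods up to $b$ and the points of the geometric grid in $(b,T-1]$, rounded up. It is $\sigma$-reducing. Its mean size is at most $b+1+(\ln(T/b))^+/\omega$. Lemma 3 and Theorem 4 give the upper bound.

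(ii) Put $v=1-\sigma$. It will be shown by induction that

$$ve^{\omega N_t}\ge1+\sigma t. \tag{14}$$

For $t=0$ this reads $(e^\omega-1)/\omega\ge1$. For $t\ge1$ define $z$ by $ve^{\omega z}=1+\sigma t$. If $z\le1$, then $N_t\ge z$ is clear.

Let $z>1$. For $s\ge0$ let $A(s)$ be the number of indices $j<t$ with $N_j\le s$. The induction hypothesis gives $A(s)\le v(e^{\omega s}-1)/\sigma$. Therefore

$$\sum_{j<t}(1+N_j-z)^+\ge\int_{z-1}^z\big(t-A(s)\big)\,ds\ge t-\frac v\sigma\big(ve^{\omega z}-1\big)=\sigma t .$$

By (10), $N_t\ge z$, which proves (14). For $t=T-1$ we obtain $e^{\omega N_{T-1}}\ge1+\sigma T/v$, and (13) gives the lower bound. $\square$

Example: For $\sigma=1/2$ we have $\omega=1.5936\ldots$, so $B_T(1/2)=0.627\ldots\cdot\ln T+O(1)$. The corresponding factor in (1) is $5/4$.

For demands of bounded spread the ratio is bounded independently of the horizon, and it can be located almost exactly.

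**Theorem 6:** *Let $\rho\ge1$, $0<\sigma<1$ and $\kappa=2+\frac12\ln\rho$. Then*

$$\lceil\kappa/\omega\rceil\le B^\rho(\sigma)\le\lceil\kappa/\omega\rceil+4 .$$

Proof: For an integer $L\ge1$ put

$$\beta=L/2,\qquad\alpha=\beta/\sqrt\rho,\qquad w(t)=\min\{\beta,\max\{\alpha,t\}\}\quad(0\le t\le L).$$

Direct integration gives

$$\int_0^L\frac{dt}{w(t)}=\int_0^L\frac{t\,dt}{w(t)^2}=\kappa. \tag{15}$$

(i) *Upper bound.* As in Theorem 4, it suffices to reduce the stock of one lot by the factor $\sigma$ with at most $\lceil\kappa/\omega\rceil+4$ set-ups. A lot of one period has no stock. Let the periods of the lot be $0,\dots,L$ with $L\ge1$, and let $\mu\le d_t\le\rho\mu$.

Give $[0,L]$ the density $1/(2\sigma\alpha)$ on $[0,\alpha]$, $1/(\omega t)$ on $[\alpha,\beta]$ and $1/(2\sigma\beta)$ on $[\beta,L]$. By (13), $1/\sigma\le1+2/\omega$, so the total mass is

$$\frac1\sigma+\frac{\ln\rho}{2\omega}\le\frac\kappa\omega+1 .$$

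Take the points at which the accumulated mass lies in $\theta+\mathbb Z$, add $0$, $\alpha$ and $\beta$, and round all points up. Almost surely the resulting plan $P$ has at most $\lceil\kappa/\omega\rceil+4$ elements.

On the two outer intervals the random points form uniformly shifted grids with spacings $2\sigma\alpha$ and $2\sigma\beta$. On the middle interval they are distributed as the geometric grid. The left end of each interval has been added, so $\mathbb E(t-P(t))\le\sigma w(t)$ for $t=1,\dots,L$. Furthermore

$$\sum_{t=1}^Ld_t\big(w(t)-t\big)\le\rho\mu\sum_{t=1}^L(\alpha-t)^+-\mu\sum_{t=1}^L(t-\beta)^+\le\frac\mu2(\rho\alpha^2-\beta^2)=0 .$$

Hence $\mathbb E\,S(P)\le\sigma S(\{0\})$, and some realization has the required properties.

(ii) *Lower bound.* Let $T=L+1$ and $d_t=1/w(t)^2$. The quotient of two demands is at most $\rho$. After scaling time by $L$, the stock $S(\{0\})$ is a Riemann sum for the second integral in (15), so it tends to $\kappa$ as $L\to\infty$.

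Fix an integer $k$ with $1\le k<\kappa/\omega$; if there is none, nothing has to be proved. Let $|P|\le k$, and extend $P(t)$ to real $t$. Since $w$ is nondecreasing,

$$\int_0^L\frac{t-P(t)}{w(t)^2}\,dt\le S(P)+\sum_{t=0}^{L-1}d_t\le S(P)+\frac{4\rho}L .$$

Introduce the coordinate $W(t)=\int_0^tds/w(s)$. Then $dt=w\,dW$ and $d(\ln w)/dW=w'(t)\le1$. It follows that for $p\le t$,

$$t-p\ge w(t)\big(1-e^{-(W(t)-W(p))}\big).$$

The points of $P$ divide $[0,L]$ into at most $k$ intervals. An interval of length $x$ in the coordinate $W$ contributes at least $\int_0^x(1-e^{-s})\,ds=x\psi(x)$ to the integral. This function is convex and vanishes at zero, and the lengths add up to $\kappa$ by (15). Jensen's inequality gives

$$S(P)\ge\kappa\,\psi(\kappa/k)-4\rho/L .$$

Since $\kappa/k>\omega$, we have $\psi(\kappa/k)>\sigma$. For large $L$, condition (12) therefore holds with $K=\lceil\kappa/\omega\rceil$. Letting $c\to\infty$ as in Theorem 4 completes the proof. $\square$

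Since $\omega\sim2\sigma$ for small $\sigma$, it follows that for every fixed $\rho$

$$\lim_{\sigma\to0}\sigma B^\rho(\sigma)=1+\tfrac14\ln\rho .$$

For demands of bounded spread, the worst-case cost thus grows inversely to the stock, as in the static model, and the spread multiplies the constant by exactly $1+\frac14\ln\rho$.
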